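# A Sharp Bicriteria Threshold for Approximate Entropy Reducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate entropy reduct keeps the conditional entropy of the decision within a tolerance of its value for all attributes. Smallest such reducts are NP-hard to find. We study how closely their size can be approached when the tolerance is relaxed. Fix $0\le\delta^*<\delta$ and $\gamma>0$. For every decision system with a sufficiently large number $N$ of objects, a deterministic polynomial-time greedy algorithm finds a set of attributes which meets tolerance $\delta$ and is at most
$$\Big(\frac{\delta}{\delta-\delta^*}+\gamma\Big)\log_4N$$
times larger than the smallest set meeting tolerance $\delta^*$. For $\delta<1$ bit, the whole nontrivial range for two decision classes, it is NP-hard to replace $+\gamma$ by $-\gamma$. The same threshold governs the Gini index, the classification error and every other efficiently computable continuous concave measure of uncertainty over a fixed set of classes, for tolerances below the uncertainty of a fair coin.

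## 1. Introduction

A decision model built from a table should use few attributes and lose little of what the table says about the decision. The theory of *rough sets* [14] expresses this requirement through *reducts*. Since exact preservation of information is too demanding for noisy data, Ślęzak [17] introduced *approximate entropy reducts*. They are defined by the condition $H(d/B)-H(d/A)\le\delta$, where $A$ is the set of all attributes, $B\subseteq A$, and $\delta=-\log_2(1-\varepsilon)$. Outside rough set theory, the same task is known as feature selection by mutual information.

It is proved in [17] that finding a smallest such $B$ is NP-hard for every $\varepsilon\in[0,1)$, and the search for approximate solutions is left to heuristics. This leaves the question of what an efficient algorithm can guarantee.

Reducts defined by discernibility of pairs of objects are covering problems, for which logarithmic guarantees and lower bounds are known [11, 15]. The covering argument does not apply to conditional entropy, because attributes that are useless separately may determine the decision together. Greedy selection by information gain is justified under additional hypotheses, such as conditional independence of the attributes [10]. Without them, maximizing mutual information under a strict budget is at least as hard to approximate as Densest $k$-Subgraph [4]. Exact minimization is also NP-hard when entropy is replaced by classification error [13].

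We consider the *bicriteria* form of the question. The algorithm must meet tolerance $\delta$, and its output is compared with the smallest set meeting a tolerance $\delta^*<\delta$. For fixed $\delta^*<\delta<1$, and assuming $\mathrm P\ne\mathrm{NP}$, we show that the best polynomial-time ratio on systems with $N$ objects is
$$\frac{\delta}{\delta-\delta^*}\,\log_4N, \tag{1}$$
up to an arbitrarily small change of the leading coefficient. The algorithm works for every $\delta>\delta^*$, for inconsistent systems, and for any numbers of attribute and decision values. The lower bound holds already for consistent binary systems. To our knowledge, neither bound has appeared in the literature.

For $\delta^*=0$, formula (1) gives about $0.72\ln N$, however small the fixed tolerance $\delta>0$ is. This is below the $\ln N$ barrier which exact reducts inherit from Set Cover [5, 6]. As $\delta^*$ approaches $\delta$, the coefficient diverges. We deduce that, unless $\mathrm P=\mathrm{NP}$, the original minimization problem of [17] has no $O(\log N)$-approximation for any fixed $\varepsilon\in(0,1)$.

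The coefficient has a simple origin. Suppose that some attributes are individually uninformative on an indiscernibility class, but together remove a fraction $\kappa$ of its loss. Then their entropies on that class add up to at least about $2\kappa$ bits. Entropy can be observed one attribute at a time, and a class has only $\log_2N$ bits to lose. This suggests the ratio $\log_2N/(2\kappa)$, which is (1) for $\kappa=1-\delta^*/\delta$.

Several of our tools have precedents. The entropy of a partition guides the test set algorithm of [2], and bounded entropy growth limits the length of a greedy search in [3]. Our reduction starts from the projection games of [5, 12]. It uses a variant of the partition systems of [6], the small-bias distributions of [1], and a mixing device similar to that of [9]. The idea of hiding a label by secret sharing over a constraint system comes from Hirahara [7]. Hirahara and Nanashima [8] develop it for the learning of programs, where they study approximation factors $\ell^{1-o(1)}$ and $O(\ell)$ for a sampling parameter $\ell$ loosely analogous to $\log N$. The exact coefficient in (1) rests on a local inequality for splitting a class, on the potential built from it, and on a reduction that works at many scales at once.

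Section 2 defines the measures of uncertainty and the optimization problem. Section 3 proves the local inequality. Section 4 presents the algorithm. Section 5 proves the matching lower bound and collects the consequences for entropy reducts.

## 2. Uncertainty in data

### 2.1. Rough membership distributions

A *decision system* $\mathbb A=(U,A\cup\{d\})$ is given as an explicit table with $N=|U|$ objects, conditional attributes $A$, and a decision $d:U\to V_d$. For $C\subseteq U$ and $B\subseteq A$, let $C/B$ be the partition of $C$ by the values of $B$. A set is *definable* if it is a union of classes of $U/A$.

For nonempty $C$, let $q_C$ be the distribution of $d$ on $C$. The *rough membership distribution* $\mu_u$ of an object $u$ is $q_C$ for the class $C\in U/A$ containing $u$. Every nonempty definable $C$ satisfies
$$q_C=\frac1{|C|}\sum_{u\in C}\mu_u. \tag{2}$$

We write $\log$ for $\log_2$. The entropies $H(B)$, $H(d/B)$ and $H(B'/B)$ refer to a uniformly chosen object. We denote relative entropy by $D(p\|q)$ and use Pinsker's inequality in the form $\|p-q\|_1^2\le2D(p\|q)$.

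### 2.2. Measures of uncertainty

**Definition 2.1.** An *admissible measure* $F$ is one of the following:

1. the Shannon entropy $H$, with no restriction on $V_d$;
2. a continuous concave function on the distributions over a fixed set $V_d$, $|V_d|\ge2$, which vanishes at point masses and can be evaluated to any given precision in polynomial time.

We put $F_2=F(\frac12,\frac12,0,\dots,0)$.

Entropy has $F_2=1$. The classification error $1-\max_jq_j$ and the Gini index $1-\sum_jq_j^2$ have $F_2=\frac12$. The latter corresponds to the arithmetic average of rule precision (cf. [16]).

The *loss* of $B\subseteq A$ is
$$L_F(B)=F(d/B)-F(d/A),\qquad\text{where}\quad F(d/B)=\frac1N\sum_{C\in U/B}|C|\,F(q_C).$$
For nonempty definable $C$, put
$$G(C)=|C|\,F(q_C)-\sum_{u\in C}F(\mu_u).$$
By (2) and concavity,
$$G(C)\ge\sum_{E\in C/B}G(E)\ge0,\qquad L_F(B)=\frac1N\sum_{C\in U/B}G(C). \tag{3}$$
In particular, adding attributes never increases the loss. Throughout, $N$ is sufficiently large in terms of the fixed parameters. For both kinds of measures we then have
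$$G(C)\le|C|\log N. \tag{4}$$

### 2.3. Approximate reduction with two tolerances

**Definition 2.2.** Let $F$ and $0\le\delta^*\le\delta$ be fixed. Put
$$\mathrm{opt}_\delta=\min\{|B|:B\subseteq A,\ L_F(B)\le\delta\}.$$
An algorithm has *$(\delta,\delta^*)$-ratio* $\alpha(N)$ if, for every decision system with sufficiently many objects, it returns $B\subseteq A$ such that
$$L_F(B)\le\delta\qquad\text{and}\qquad|B|\le\alpha(N)\cdot\mathrm{opt}_{\delta^*}.$$

Every such $B$ contains an irreducible set with the same two properties. For $F=H$ and $\delta^*=\delta=-\log(1-\varepsilon)$, we obtain the usual approximation ratio for the *Minimal $(H,\varepsilon)$-Approximate Decision Reduct Problem* (MH$\varepsilon$DRP) of [17]. For $\delta^*<\delta$ we write
$$\rho=\frac{\delta}{\delta-\delta^*}.$$

## 3. Splitting of indiscernibility classes

In Sections 3 and 4, $F$ is an admissible measure and $\tau\in(0,\frac14]$ is a rational accuracy parameter.

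### 3.1. Affine majorants

The first result lets us express the loss of a set through nonnegative contributions of its objects. For entropy, it is essential that the constant does not depend on $|V_d|$.

**Proposition 3.1.** There is an integer $K=K(F,\tau)$ with the following property. Let $q$ be a distribution, let $\triangle$ be the simplex of distributions on its support, and let $\hat q\in\triangle$. Then there is an affine function $\Lambda$ such that $R=\Lambda-F$ satisfies $R(\hat q)\le\tau$ and
$$0\le R(p)\le R(q)+\tau+K\,D(p\|q)\qquad\text{for all }p\in\triangle. \tag{5}$$

**Proof:**
Suppose first that $V_d$ is fixed. A continuous concave function on the simplex is the infimum of its affine majorants. By compactness, there is a finite family of majorants such that at each point one of them has $R<\tau$. The corresponding functions $R$ have a common upper bound $c$. They also admit a common $\eta>0$ such that $\|p-q\|_1\le\eta$ implies $|R(p)-R(q)|\le\tau$. If $\|p-q\|_1>\eta$, then $D(p\|q)\ge\eta^2/2$. Hence any $K\ge2c/\eta^2$ works.

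Now let $F=H$. Put
$$\eta=1-2^{-\tau},\qquad q'=(1-\eta)\hat q+\eta q,\qquad \Lambda(p)=-\sum_jp_j\log q'_j.$$
Then $R(p)=D(p\|q')\ge0$ and $R(\hat q)\le-\log(1-\eta)=\tau$. With $X_j=\log(q_j/q'_j)$, we have
$$R(p)-R(q)=D(p\|q)+\mathbb E_pX-\mathbb E_qX.$$
Let $c=\max\{\log(1/\eta),\log(2/\tau)\}$ and $Y=\max\{X,-c\}$. Then $X\le Y$ and $|Y|\le c$. Since $\mathbb E_q2^{-X}=1$ and $\max\{z,0\}\le2^z$,
$$\mathbb E_q(Y-X)\le\mathbb E_q2^{-X-c}\le\tau/2.$$
Consequently,
$$\mathbb E_pX-\mathbb E_qX\le\frac\tau2+c\|p-q\|_1\le\tau+\frac{c^2}{2\tau}\|p-q\|_1^2\le\tau+\frac{c^2}{\tau}D(p\|q).$$
Any $K\ge1+c^2/\tau$ works. □

### 3.2. The local inequality

Let $C$ be definable, with $G(C)>0$. An attribute $a$ splits $C$ into nonempty parts $C_{a,v}$, indexed by its values. Their shares of the objects and of the loss are
$$p_{a,v}=\frac{|C_{a,v}|}{|C|},\qquad r_{a,v}=\frac{G(C_{a,v})}{G(C)}.$$
Let $\psi(p)=\min\{\log(1/p),2\}$, and define
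$$e_a=\sum_vr_{a,v}\,\psi(p_{a,v}),\qquad h_a=1-\sum_v\sqrt{p_{a,v}r_{a,v}},\qquad I_a=\sum_vp_{a,v}\,D(q_{C_{a,v}}\|q_C).$$
These numbers are nonnegative; for $h_a$ this follows from $\sum_vr_{a,v}\le1$. The first measures how much $a$ shrinks the classes carrying the loss. The second measures the disagreement between the two kinds of shares. The third is the mutual information of $a$ and $d$ on $C$.

We now show that whatever a set of attributes achieves jointly is visible in these three scores of its single elements.

**Proposition 3.2.** Let $B^*\subseteq A$ and $G^*(C)=\sum_{E\in C/B^*}G(E)$. Then
$$\sum_{a\in B^*}\Big(G(C)\,e_a+\frac{12}\tau G(C)\,h_a+2K|C|\,I_a\Big)\ \ge\ 2(1-2\tau)\big(G(C)-G^*(C)\big)-4\tau|C|. \tag{6}$$

**Proof:**
Let $e,h,I$ be the sums of $e_a,h_a,I_a$ over $B^*$. Let $v_a$ be a most frequent value of $a$ on $C$, and put $s_a=1-p_{a,v_a}$ and $s=\sum_{a\in B^*}s_a$. We compare both sides of (6) with $s$.

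First, we have
$$\sum_vp_{a,v}\,\psi(p_{a,v})\ge2s_a. \tag{7}$$
If $s_a\ge\frac12$, then every $\psi(p_{a,v})$ is at least $\psi(1-s_a)\ge2s_a$, because $\log(1/p)\ge2(1-p)$ on $(0,\frac12]$. If $s_a\le\frac14$, then $\psi(p_{a,v})=2$ for all $v\ne v_a$. In the remaining case, the sum is at least the binary entropy of $s_a$, which is at least $2s_a$.

Next, put $z_{a,v}=\sqrt{r_{a,v}}-\sqrt{p_{a,v}}$. Then $\sum_vz_{a,v}^2\le2h_a$. From $r=p+2z\sqrt p+z^2$ and $2|z|\sqrt p\le\tau p+z^2/\tau$, we get
$$(1-\tau)p_{a,v}-z_{a,v}^2/\tau\ \le\ r_{a,v}\ \le\ (1+\tau)p_{a,v}+2z_{a,v}^2/\tau. \tag{8}$$
Together with (7) and $0\le\psi\le2$, this yields
$$e\ge2(1-\tau)s-4h/\tau. \tag{9}$$

The main step is the bound
$$G(C)-G^*(C)\le G(C)\big((1+\tau)s+4h/\tau\big)+|C|(2\tau+KI). \tag{10}$$
It is immediate if $s\ge1$, so assume $s<1$. The set
$$C_0=\{u\in C:a(u)=v_a\text{ for all }a\in B^*\}$$
is then nonempty, and it is a class of $C/B^*$. Apply Proposition 3.1 with $q=q_C$ and $\hat q=q_{C_0}$. Since $\Lambda$ is affine, (2) gives, for every nonempty definable $E\subseteq C$,
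$$\sum_{u\in E}R(\mu_u)=G(E)+|E|\,R(q_E).$$
The set $C_0$ and the parts $C_{a,v}$ with $a\in B^*$, $v\ne v_a$, cover $C$. As $R\ge0$, we obtain
$$\begin{aligned}G(C)+|C|R(q_C)&\le G(C_0)+|C_0|R(q_{C_0})+\sum_{a\in B^*}\sum_{v\ne v_a}\Big(G(C_{a,v})+|C_{a,v}|R(q_{C_{a,v}})\Big)\\&\le G^*(C)+\tau|C|+G(C)\sum_{a\in B^*}\sum_{v\ne v_a}r_{a,v}+s|C|\big(R(q_C)+\tau\big)+K|C|I,\end{aligned}$$
where the second line uses (5). Since $s<1$, the terms containing $R(q_C)$ can be dropped from both sides. By (8), the last double sum is at most $(1+\tau)s+4h/\tau$. This proves (10).

Multiply (10) by $2(1-2\tau)$ and use $(1-2\tau)(1+\tau)\le1-\tau$. The right side becomes at most
$$G(C)\big(2(1-\tau)s+8h/\tau\big)+|C|(4\tau+2KI).$$
Now (9) gives (6). □

## 4. Greedy approximate reduction

### 4.1. Growth of prior entropy

We begin with a crude procedure, which ignores the decision when choosing attributes. It will serve as a preliminary phase when there are many decision classes.

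**Proposition 4.1.** Let $F=H$ and $\Delta>\delta^*$. Start with $B=\emptyset$ and, while $L_H(B)>\Delta$, add an attribute $a$ maximizing $H(B\cup\{a\})$. Then at most $\mathrm{opt}_{\delta^*}\log N/(\Delta-\delta^*)$ attributes are added.

**Proof:**
Let $B^*$ attain $k=\mathrm{opt}_{\delta^*}$. If $k=0$, no step is made. Otherwise, before each step,
$$\Delta-\delta^*<H(d/B)-H(d/B\cup B^*)\le H(B^*/B)\le\sum_{a\in B^*}H(\{a\}/B).$$
Thus each step increases $H(B)$ by more than $(\Delta-\delta^*)/k$, whereas $H(B)\le\log N$. □

If $2^\Delta$ is rational, all comparisons in this procedure reduce to comparisons of integers of polynomial length.

### 4.2. The potential of a subset of attributes

The crude procedure wastes effort on classes that carry no loss, and on classes that are already small. We shall concentrate on the largest classes, taking just enough of them to carry a loss of about $\delta$. To select them smoothly, put
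$$f(x)=\frac2\tau\ln\big(1+e^{\tau x/2}\big).$$
Then $f>0$, and $f'(x)=1/(1+e^{-\tau x/2})$ increases from $0$ to $1$. For $y\ge0$ we have $f'(x-y)\ge e^{-\tau y/2}f'(x)$. Hence
$$f(x)-f(x-y)\ge(1-\tau)f'(x)\min\{y,2\},\qquad f(x+1)-f(x)\le(1+\tau)f'(x). \tag{11}$$

**Definition 4.1.** The *potential* and the *active loss* of $B\subseteq A$ at a level $\theta$ are
$$\Psi(B,\theta)=\frac1N\sum_{C\in U/B}\Big(G(C)\,f(\log|C|-\theta)+\frac{12}\tau\sqrt{|C|\,G(C)\log N}\Big)+2K\,L_H(B),$$
$$m(B,\theta)=\frac1N\sum_{C\in U/B}G(C)\,f'(\log|C|-\theta).$$

The last term of $\Psi$ uses entropy for every choice of $F$.

**Proposition 4.2.** For all $B,B^*\subseteq A$ and all $\theta$,
$$\sum_{a\in B^*}\big(\Psi(B,\theta)-\Psi(B\cup\{a\},\theta)\big)\ge2(1-3\tau)\,m(B,\theta)-2L_F(B^*)-4\tau. \tag{12}$$

**Proof:**
Fix $C\in U/B$ and put $x=\log|C|-\theta$. We estimate the decrease of $N\Psi$ caused by splitting $C$ with $a$.

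Let $G(C)>0$. By (3) and (11), the first term decreases by at least
$$\sum_vG(C_{a,v})\big(f(x)-f(x+\log p_{a,v})\big)\ge(1-\tau)f'(x)\,G(C)\,e_a.$$
The second term decreases by $\frac{12}\tau\sqrt{|C|G(C)\log N}\,h_a$, which is at least $\frac{12}\tau G(C)h_a$ by (4). The third term decreases by $2K|C|I_a$.

All three bounds are nonnegative, and $(1-\tau)f'(x)\le1$. Their sum over $a\in B^*$ is therefore at least $(1-\tau)f'(x)$ times the left side of (6). By Proposition 3.2, it is at least
$$2(1-3\tau)f'(x)\,G(C)-2G^*(C)-4\tau|C|.$$
This bound also holds when $G(C)=0$, since the first two terms then remain zero and the third does not increase. Summing over $C$ and using $\sum_CG^*(C)=NL_F(B\cup B^*)\le NL_F(B^*)$, we get (12). □

### 4.3. The algorithm

**Theorem 4.1.** Let $F$ be admissible, and fix $0\le\delta^*<\delta$ and $\gamma>0$. There is a deterministic polynomial-time algorithm with $(\delta,\delta^*)$-ratio $(\rho+\gamma)\log_4N$.

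**Proof:**
After decreasing $\delta$ and $\gamma$ slightly, we may assume that $\delta$ is rational. Put
$$c=2(1-3\tau)(\delta-3\tau)-2\delta^*-5\tau.$$
Choose $\tau$ so small that
$$c>0\qquad\text{and}\qquad\frac{(1+\tau)\delta}{c}<\frac{\rho+\gamma}2. \tag{13}$$
In particular, $\delta-3\tau>\delta^*$.

*Phase 1.* Run the procedure of Proposition 4.1 with $\Delta=\lceil\delta\rceil+\lceil\sqrt{\log N}\,\rceil$.

*Phase 2.* Set $\theta=\lceil\log N\rceil$. Repeatedly perform any of the following moves whose condition holds.

- **Stop**, if $L_F(B)\le\delta$. Return $B$.
- **Lower**, if $L_F(B)\ge\delta-\tau$ and $m(B,\theta)\le\delta-2\tau$. Decrease $\theta$ by one.
- **Add**, if $L_F(B)\ge\delta-\tau$ and $m(B,\theta)\ge\delta-3\tau$. Add an attribute $a$ which minimizes $\Psi(B\cup\{a\},\theta)$ to within $\tau/|A|$.

The conditions overlap, so evaluating $L_F$ and $m$ to within $\tau/3$ always identifies a permitted move. Each move takes polynomial time.

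Let $k=\mathrm{opt}_{\delta^*}$. If $k=0$, the algorithm returns $\emptyset$, so assume $k\ge1$. For $F=H$, Phase 1 adds at most $k\sqrt{\log N}$ attributes. For a fixed $V_d$ it adds none, because $L_H(\emptyset)\le\log|V_d|\le\Delta$. In both cases, Phase 2 starts with $L_F(B)$ and $L_H(B)$ of order $O(\sqrt{\log N})$. By the Cauchy–Schwarz inequality, its initial potential is at most
$$f(0)L_F(B)+\frac{12}\tau\sqrt{L_F(B)\log N}+2KL_H(B)=O(\log^{3/4}N).$$

Since $\log|C|\ge0$, a move Lower requires
$$(\delta-\tau)f'(-\theta)\le m(B,\theta)\le\delta-2\tau.$$
This fails once $\theta$ falls below a constant. Hence there are at most $\log N+O(1)$ such moves. By (11), each increases $\Psi$ by at most $(1+\tau)\delta$.

Apply Proposition 4.2 to a set $B^*$ attaining $k$. Since $k\le|A|$, it shows that each move Add decreases $\Psi$ by at least $c/k$. The potential is nonnegative, so the algorithm stops, and
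$$|B|\le k\Big(\frac{(1+\tau)\delta}{c}\log N+O(\log^{3/4}N)\Big).$$
By (13), this is at most $k(\rho+\gamma)\log_4N$ for large $N$. □

## 5. Hardness of the approximate reduction

Our decision systems will consist of blocks of objects. Within a block, the decision can be recovered from two matching attributes, whereas almost $\log N$ unmatched ones reveal practically nothing. A solution of a projection game will supply a matching pair in a fraction $\kappa\approx1/\rho$ of the relevant blocks.

The difficulty is that an algorithm could concentrate its attributes on a small part of the table and shatter the blocks there. This would already lower the loss enough. Subsection 5.2 rules out such concentration.

### 5.1. Projection games

A *projection game* consists of question sets $V,W$, an alphabet $\Sigma$, and a multiset of constraints $(v,w,\pi)$. Here $v\in V$, $w\in W$, and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. Its *value* is the maximum, over labelings $\beta:V\to\Sigma$ and $\alpha:W\to\Sigma$, of the probability that a random constraint satisfies $\pi(\beta(v))=\alpha(w)$. Randomizing the labelings does not increase this maximum.

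**Theorem 5.1.** (Dinur and Steurer [5, Corollary 1.4], building on [12]) For projection games of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-3}$.

Replace each $v\in V$ by $n\deg(v)$ copies, and let a random constraint use a uniformly chosen copy of its question. The value does not change, since a labeling of the copies is a randomized labeling of the originals. We may therefore assume that the question $v$ of a random constraint is uniform on $V$, and that $n\le|V|\le n^{O(1)}$. We also take $\Sigma=\{0,\dots,|\Sigma|-1\}$ and assume that $n$ is large.

### 5.2. Frames at many scales

In this section $\tau\le\frac18$ is a new constant, a negative power of two. Put $S=\tau^{-2}$, $T_0=1$, and
$$Q_j=T_{j-1}/\tau^3,\qquad T_j=2Q_j/\tau\qquad(j=1,\dots,S).$$
These constants are powers of two. Let $J=Q_S$ and $X=V^J$.

**Definition 5.1.** A random *probe* for $w\in W$ is a pair $(x,\varphi)$ generated as follows. Draw a constraint $(v,w,\pi)$ conditioned on $w$, and a uniform position $p\in\{1,\dots,J\}$. Put $x_p=v$, and draw the other coordinates of $x\in X$ uniformly and independently. Let $\varphi$ be the partial map on $\Sigma^J$ given by $\varphi(\beta)=\pi(\beta_p)$.

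A random *frame* consists of a uniform scale $j\in\{1,\dots,S\}$, the question $w$ of an independent random constraint, and $2Q_j$ conditionally independent probes for $w$. They are denoted by $(x_{i,b},\varphi_{i,b})$, where $1\le i\le Q_j$ and $b\in\{0,1\}$.

At every scale, each $x_{i,b}$ is uniform on $X$. In the next two propositions, $\mathcal L(x)\subseteq\Sigma^J$, $x\in X$, are arbitrary lists of average size at most $t$, where $t>0$. A frame is *balanced* if
$$\sum_{i,b}|\mathcal L(x_{i,b})|\le2Q_j(1+2\tau)\,t. \tag{14}$$
Put $P_{i,b}=\varphi_{i,b}(\mathcal L(x_{i,b}))\subseteq\Sigma$. A frame is *matched* if $P_{i,0}\cap P_{i,1}\ne\emptyset$ for some $i$.

**Proposition 5.1.** A random frame is balanced with probability at least $1-4\tau$.

**Proof:**
Let $g(x)=|\mathcal L(x)|/t$, so that $\mathbb Eg\le1$. At scale $j$, call $x$ *light* if $g(x)\le T_{j-1}$, *medium* if $T_{j-1}<g(x)\le T_j$, and *heavy* otherwise.

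By Markov's inequality, a frame contains a heavy probe with probability at most $2Q_j/T_j=\tau$.

Each $x$ is medium at no more than one scale. Since $j$ is uniform, the medium probes contribute at most $1/S=\tau^2$ in expectation to the average of $g$ over the frame. Their contribution exceeds $\tau$ with probability at most $\tau$.

Now fix $j$. Let $g_0$ equal $g$ on the light points and $0$ elsewhere. Then $\mathbb Eg_0\le1$ and $\operatorname{Var}g_0\le T_{j-1}$. For uniform $x$, put
$$g^{(p)}(v)=\mathbb E[g_0(x)\mid x_p=v]-\mathbb Eg_0.$$
The functions $x\mapsto g^{(p)}(x_p)$ are projections of $g_0-\mathbb Eg_0$ onto mutually orthogonal subspaces. Therefore $\sum_p\mathbb E(g^{(p)})^2\le T_{j-1}$.

For a probe for $w$, the difference $\mathbb E[g_0(x)\mid w]-\mathbb Eg_0$ equals $\mathbb E[g^{(p)}(v)\mid w]$. By Jensen's inequality, its mean square is at most $T_{j-1}/J$. The probes are independent given $w$, so the average of $g_0$ over the frame has variance at most
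$$\frac{T_{j-1}}J+\frac{T_{j-1}}{2Q_j}\le2\tau^3.$$
By Chebyshev's inequality, this average exceeds $1+\tau$ with probability at most $2\tau$. Outside the three exceptional events, (14) holds. □

**Proposition 5.2.** If the game has value at most $\nu$, then a random frame is both balanced and matched with probability at most $J(4Jt)^2\nu$.

**Proof:**
We define randomized labelings. For $v\in V$, place $v$ at a random position $p$ of an otherwise uniform $x\in X$, choose a uniform $\beta\in\mathcal L(x)$, and answer $\beta_p$. For $w\in W$, draw a probe $(x',\varphi')$ for $w$, choose a uniform $\beta'\in\mathcal L(x')$, and answer $\varphi'(\beta')$. Answer arbitrarily if a list is empty or a value is undefined.

For a random constraint, this produces two conditionally independent probes for $w$. If both lists have size at most $4Jt$ and their images intersect, the constraint is satisfied with probability at least $(4Jt)^{-2}$. Hence two such probes have this property with probability at most $(4Jt)^2\nu$. In a balanced frame every list has size at most $4Jt$, and there are at most $J$ indices $i$. The union bound completes the proof. □

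### 5.3. Construction of the decision system

**Theorem 5.2.** Let $F$ be admissible, and fix $0\le\delta^*<\delta<F_2$ and $\gamma\in(0,1)$. Given a decision system and an integer $k$, it is NP-hard to distinguish between
$$\mathrm{opt}_{\delta^*}\le k\qquad\text{and}\qquad\mathrm{opt}_\delta>k\,(\rho-\gamma)\log_4N.$$
This holds even for consistent systems with binary attributes and a binary decision.

**Proof:**
*Parameters.* Choose dyadic rationals $\omega\in(\delta/F_2,1)$ and $\kappa\in(0,1]$, and then $\tau$, such that
$$F_2\,\omega(1-\kappa)\le\delta^*,\qquad F_2\,\omega(1-5\tau)>\delta,\qquad\frac1{\kappa(1+3\tau)}>\rho-\frac\gamma2. \tag{15}$$
This is possible: the first condition reads $\kappa\ge1-\delta^*/(F_2\omega)$, and this bound tends to $1/\rho$ as $F_2\omega$ decreases to $\delta$. For $\delta^*=0$ we take $\kappa=1$. Consider a game from Theorem 5.1.

*Frames.* There are $n^{O(1)}$ frames, and their probabilities are computable in polynomial time. Two probes of a random frame have the same $x$ with probability $O(1/n)$, because each probe has an independent uniform coordinate. Discard such frames.

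Let $Z$ be $2n$ times the sum of $|X|$ and the number of frames. Repeat each remaining frame $\lfloor Z\cdot\Pr(\text{frame})\rfloor$ times. We obtain a multiset $\mathcal F$ with $n|X|\le|\mathcal F|\le n^{O(1)}$. Its uniform distribution is within total variation distance $O(1/n)$ of the distribution in Definition 5.1.

*Selectors.* Let $\mathbb F$ be a field of characteristic two with $n\le|\mathbb F|<2n$, and fix an injection $\iota:\Sigma\to\mathbb F$. For large $n$, all numbers $\kappa|\mathbb F|/Q_j$ are integers. Fix maps $\lambda_j:\mathbb F\to\{0,1,\dots,Q_j\}$ under which each $i\ge1$ has $\kappa|\mathbb F|/Q_j$ preimages. A pair $(c_0,c_1)\in\mathbb F^2$ defines, at scale $j$, the *selector*
$$\chi(\alpha)=\lambda_j\big(c_0+c_1\iota(\alpha)\big),\qquad\alpha\in\Sigma.$$
For a uniform pair, the values $\chi(\alpha)$ are pairwise independent. Each equals a given $i\ge1$ with probability $\kappa/Q_j$, and equals $0$ with probability $1-\kappa$.

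*Objects.* Each element of $\mathcal F\times\mathbb F^2$ gives a *real block*, equipped with a frame and a selector. Take the same constant number of copies of each, and add *idle blocks*, so that the real blocks form exactly a fraction $\omega$ of all $M$ blocks. Then $M=n^{O(1)}$.

Let $\ell=\lceil c\log n\rceil$, where the constant $c>2$ will be chosen last. Every block has $2\cdot4^\ell$ objects, indexed by
$$(z,\xi,\zeta)\in\{0,1\}\times GF(2^\ell)\times GF(2^\ell).$$
The decision is $z$ in real blocks and $0$ in idle blocks. Following [1], put
$$y_\alpha=\langle\xi^\alpha,\zeta\rangle\qquad(\alpha\in\Sigma),$$
where the inner product is taken modulo two in a fixed basis.

A nonempty sum of distinct powers $\xi^\alpha$ vanishes for fewer than $n$ values of $\xi$. Hence every nonempty parity of the bits $y_\alpha$ has bias at most $n2^{-\ell}$. By Parseval's identity and the Cauchy–Schwarz inequality, for every $\Omega\subseteq\Sigma$,
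$$\big\|\operatorname{law}\big((y_\alpha)_{\alpha\in\Omega}\big)-\text{uniform}\big\|_1\le2^{|\Omega|/2}\,n\,2^{-\ell}. \tag{16}$$

*Attributes.* There are three kinds.

1. For $x\in X$ and $\beta\in\Sigma^J$, there is a *label attribute* $a_{x,\beta}$. Consider a real block in which $x=x_{i,b}$, the value $\alpha=\varphi_{i,b}(\beta)$ is defined, and $\chi(\alpha)=i$. On such a block,
$$a_{x,\beta}=y_\alpha\oplus(b\cdot z).$$
On all other blocks it is $0$. The definition is unambiguous, because the points $x_{i,b}$ of a frame are distinct.
2. There are $\lceil\log M\rceil$ *address attributes*, giving the binary digits of the block number.
3. Every block has a *private attribute*, equal to $d$ on that block and to $0$ elsewhere.

The system has polynomial size. The private attributes make it consistent, so $L_F(B)=F(d/B)$. Put
$$k=|X|+\lceil\log M\rceil,\qquad t=\frac{\ell-2\log n}{\kappa(1+3\tau)}.$$
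We have $k=(1+o(1))|X|$ and $\log_4N=\ell+O(\log n)$, where the implied constant does not depend on $c$. By (15), we can fix $c$ so large that, for large $n$,
$$t\,|X|\ge k\,(\rho-\gamma)\log_4N. \tag{17}$$

*Games of value $1$.* Let $\beta^*,\alpha^*$ satisfy all constraints. Let $B^*$ consist of the address attributes and, for each $x\in X$, the attribute $a_{x,\beta}$ with $\beta=(\beta^*(x_1),\dots,\beta^*(x_J))$. Then $|B^*|=k$, and $B^*$ determines the block.

In a real block with question $w$, every probe maps its chosen label to $\alpha=\alpha^*(w)$. If $\chi(\alpha)=i\ge1$, the chosen attributes of $x_{i,0}$ and $x_{i,1}$ equal $y_\alpha$ and $y_\alpha\oplus z$, and so determine $d$. The remaining real blocks form a fraction $\omega(1-\kappa)$ of all blocks. By concavity, each has average uncertainty at most $F_2$. Idle blocks have none. By (15), $L_F(B^*)\le\delta^*$.

*Games of value at most $(\log n)^{-3}$.* Let $|B|\le t|X|$, and put $\mathcal L(x)=\{\beta:a_{x,\beta}\in B\}$. Since $t=\Theta(\log n)$, Propositions 5.1 and 5.2 show that a fraction at least $1-4\tau-o(1)$ of $\mathcal F$ is balanced and not matched. Fix such a frame. For a selector $\chi$, let
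$$\Omega=\{\alpha\in\Sigma:\ \chi(\alpha)=i\text{ and }\alpha\in P_{i,0}\cup P_{i,1}\text{ for some }i\ge1\}.$$
For a random selector, $|\Omega|$ is a sum of pairwise independent indicators. By (14), its mean is at most $2\kappa(1+2\tau)t$, and its variance is at most its mean. Chebyshev's inequality gives, with probability $1-O(1/t)$,
$$|\Omega|\le2\kappa(1+3\tau)\,t=2\ell-4\log n. \tag{18}$$

Call a real block *good* if its frame is balanced and not matched, (18) holds, and its private attribute is not in $B$. The last condition excludes a fraction at most $t/n$ of the real blocks. Thus a fraction at least $1-4\tau-o(1)$ of them is good.

In a good block, each $\alpha\in\Omega$ belongs to $P_{\chi(\alpha),b}$ for exactly one value $b=b_\alpha$. Every attribute of $B$ is therefore either constant on the block or a coordinate of the vector
$$\big(y_\alpha\oplus(b_\alpha\cdot z)\big)_{\alpha\in\Omega}.$$
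By (16) and (18), for either value of $z$ this vector is within $\ell_1$-distance $1/n$ of uniform. Let $\mathsf P_0,\mathsf P_1$ be the distributions of the values of $B$ on the block, given $z=0$ and $z=1$. It follows that
$$\sum_v\min\{\mathsf P_0(v),\mathsf P_1(v)\}\ge1-1/n.$$
Concavity gives $F(p,1-p,0,\dots,0)\ge2F_2\min\{p,1-p\}$. Hence the average uncertainty left by $B$ in a good block is at least $F_2(1-1/n)$.

Refining $U/B$ by the blocks cannot increase the average uncertainty. Therefore, by (15),
$$L_F(B)\ge F_2\,\omega\,(1-4\tau-o(1))>\delta. \tag{19}$$
So $\mathrm{opt}_\delta>t|X|$, and (17) completes the proof. □

Theorems 4.1 and 5.2 identify the threshold (1) for every admissible measure and all $0\le\delta^*<\delta<F_2$, unless $\mathrm P=\mathrm{NP}$.

### 5.4. Minimal approximate entropy reducts

We now return to $F=H$. The condition $\delta<1$ corresponds to $\varepsilon<\frac12$. With two decision classes nothing else needs to be considered, since the empty set meets every tolerance $\delta\ge1$. With more classes, larger tolerances are also meaningful.

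**Theorem 5.3.** Assume $\mathrm P\ne\mathrm{NP}$. For $F=H$ and $0\le\delta^*<\delta$, let $c(\delta,\delta^*)$ be the infimum of the numbers $c$ for which some polynomial-time algorithm has $(\delta,\delta^*)$-ratio $c\log_4N$.

1. If $\delta<1$, then $c(\delta,\delta^*)=\dfrac{\delta}{\delta-\delta^*}$.
2. If $\delta\ge1$ and $\delta-\delta^*<1$, then $\dfrac1{\delta-\delta^*}\le c(\delta,\delta^*)\le\dfrac{\min\{\delta,2\}}{\delta-\delta^*}$.
3. For every fixed $\varepsilon\in(0,1)$, MH$\varepsilon$DRP has no polynomial-time $O(\log N)$-approximation.

**Proof:**
Part 1 follows from Theorems 4.1 and 5.2. The upper bound in part 2 follows from Theorem 4.1 and from Proposition 4.1, applied with $\Delta\le\delta$ close to $\delta$ and $2^\Delta$ rational.

For the lower bound in part 2, choose a finite distribution with rational probabilities whose entropy $\eta\in(\delta-1,\delta^*]$ is arbitrarily close to $\delta-1$. Apply the construction of Theorem 5.2 to the tolerances $\delta^*-\eta$ and $\delta-\eta<1$. Replace every object by a constant number of copies, carrying an additional value $d'$ with the chosen distribution. The new decision is $(d,d')$. Each private attribute now shows $(d,d')$ on its block and a blank symbol elsewhere. The other attributes are unchanged.

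The system remains consistent, and $N$ grows by a constant factor. On each block whose private attribute is not selected, the conditional entropy grows by exactly $\eta$. Thus, for games of value $1$, the set $B^*$ has loss at most $\delta^*$. For games of small value, a set of at most $t|X|$ attributes contains the private attributes of only an $o(1)$ fraction of the blocks. As in (19), its loss is at least
$$\eta+\omega(1-4\tau)-o(1)>\delta.$$
Hence $c(\delta,\delta^*)\ge(\delta-\eta)/(\delta-\delta^*)$. Letting $\eta$ tend to $\delta-1$ proves part 2.

Finally, put $\delta=-\log(1-\varepsilon)$. Since $\mathrm{opt}_\delta\le\mathrm{opt}_{\delta^*}$, an $O(\log N)$-approximation for MH$\varepsilon$DRP would bound $c(\delta,\delta^*)$ uniformly over all $\delta^*<\delta$. Parts 1 and 2 exclude this as $\delta^*$ tends to $\delta$. □

## 6. Conclusions

Once the tolerance is relaxed by a fixed amount, approximate entropy reduction has a logarithmic guarantee without any assumption on the dependencies between attributes. Below one bit of tolerance, the best ratio is $\frac{\delta}{\delta-\delta^*}\log_4N$, up to an arbitrarily small change of the coefficient, unless $\mathrm P=\mathrm{NP}$. The formula is the same for all admissible measures in the range $\delta<F_2$. It is attained by a greedy method which rewards an attribute for splitting the large classes that still carry loss, even when it gives no immediate information about the decision.

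As in [17], the results concern the given table. They do not bound the error on new objects. For entropy with many decision classes and $\delta\ge1$, the exact coefficient remains open; Theorem 5.3 determines it within a factor of two when $\delta-\delta^*<1$.
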